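# Selection and Superposition in Capacity-Limited LeJEPA

Claude

*Autonomous unpublished manuscript*

## Abstract

LeJEPA aligns the representations of correlated observations while constraining their law to be isotropic Gaussian. We ask which latent variables an optimal representation depends on when it has $m$ coordinates and the world has $d>m$ latent variables. We work at the population level, in the Gaussian autoregressive model, with the Gaussian constraint imposed exactly. For every spectrum, each $L^2$-local optimum depends on at least $m$ latent directions, and these are the slowest ones. Exact source reuse is therefore never optimal. If the largest autocorrelation is at most $1/2$, every local optimum is global and is a linear map onto a leading latent subspace, with no closure constraint. This constant is sharp. For each larger value there are dimensions and spectra, with a strict cutoff, for which every global optimum depends on more than $m$ latent directions. For a family of high-dimensional three-level spectra we compute the optimal value to first order in the fast rates and find a new selection boundary. Beyond it, linear probes recover the variables below the cutoff and fail on the slowest ones.

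## 1 Introduction

A self-supervised encoder usually has fewer coordinates than the system it observes has degrees of freedom, so the training objective decides what is represented. LeJEPA combines an alignment loss with an isotropic Gaussian constraint (Balestriero & LeCun, 2025). In a Gaussian world with matched dimensions and equal rates, its optima are rotations of the latent state (Klindt et al., 2026).

Anonymous (2026) studies the case of $m<d$ coordinates and unequal rates. That work solves a relaxation of LeJEPA, in which the outputs are only whitened, and a restriction, in which they must also satisfy a transition-closure condition. For LeJEPA itself, it shows that $m$ Gaussian coordinates built from one very slow latent variable can beat the linear representation. This comparison does not identify the optimum. It suggests that the optimum uses at most $m$ sources, and possibly only one.

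We show that the optimum never uses fewer than $m$ sources and sometimes uses more. The second effect is specific to the Gaussian constraint. Under a strict cutoff, both the whitened and the closure-constrained optima are functions of the $m$ slowest variables.

Our contributions, all for the population objective in the Gaussian model, are the following.

1. We prove that optima exist and that every local optimum depends on an initial segment of at least $m$ latent directions. At such a point, the conditional mean of the next representation is a function of the current representation (Theorem 1).
2. We prove that every local optimum is linear and global when all autocorrelations are at most $1/2$, for all $m<d$ (Theorem 2).
3. We show that above $1/2$ the optimum can depend on more latent directions than it has coordinates, and we locate this transition in a three-level model (Theorems 3 and 4).

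## 2 Background and Motivation

Under whitening, alignment is an eigenvalue problem. The full Gaussian constraint is harder to handle, and recent uniqueness results leave it as an assumption (Balestriero & LeCun, 2026). The recovery theorems of Klindt et al. (2026) and Nicollier et al. (2026) apply when the whitened optimum already has the prescribed law. Senge (2026) treats representations wider than the latent state. Xu (2026) constructs worlds in which Gaussian matching forces independently resampled variation into the optimum. In our model the $m$ slowest variables already supply an exactly Gaussian representation, so any use of further variables is driven by alignment.

We call the use of more than $m$ sources *superposition*, borrowing the term from Elhage et al. (2022). There is a reason to expect that it cannot occur. Maximizing alignment under a prescribed output law is a noise-stability problem, and for isotropic noise, optimal partitions into $k+1$ cells depend on only $k$ directions (Heilman & Tarter, 2021). Theorem 3 shows that the analogous dimension reduction fails for Gaussian outputs and unequal rates.

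Testing an optimum against translations is a standard method in Gaussian isoperimetry (Barchiesi et al., 2017; Milman & Neeman, 2022). We combine it with a transport inequality, Lemma A.2. Its endpoint is the recent theorem that Brenier rearrangement does not increase Gaussian nuclear variation (arXiv:2612.50625). We also need the intermediate form, so we include a proof. That proof adapts the covariance-and-rotation argument of arXiv:2612.10723 and the semigroup method of Bakry & Ledoux (1996). We claim no novelty for Appendix A.

## 3 Setup

We use the model of Anonymous (2026). Let $\gamma_d=\mathcal N(0,I_d)$, let $Z,\eta\sim\gamma_d$ be independent, and set

$$Z'=RZ+(I-R^2)^{1/2}\eta,\qquad R=\operatorname{diag}(\rho_1,\dots,\rho_d),\qquad 1>\rho_1\ge\dots\ge\rho_d>0 .$$

The observation determines $Z$, so a representation is a measurable map $h:\mathbb R^d\to\mathbb R^m$, where $1\le m<d$. The cutoff is *strict* if $\rho_m>\rho_{m+1}$.

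We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_*$ for the nuclear norm. The $L^2$ norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The transition operator $Th(z)=\mathbb E[h(Z')\mid Z=z]$ is compact and positive definite. Its eigenfunctions are the orthonormal Hermite polynomials $\psi_\alpha$, with eigenvalues $\lambda_\alpha=\prod_i\rho_i^{\alpha_i}$. We expand $h=\sum_\alpha h_\alpha\psi_\alpha$.

Let $\mathcal G=\{h:h(Z)\sim\gamma_m\}$. On this set the alignment loss is $\mathbb E|h(Z')-h(Z)|^2=2m-2C(h)$, where $C(h)=\langle h,Th\rangle$. LeJEPA thus solves

$$C^*=\sup_{h\in\mathcal G}C(h).$$

A *local optimum* maximizes $C$ over some $L^2$ neighborhood of itself in $\mathcal G$.

The *source space* $S(h)$ is the smallest subspace of $\mathbb R^d$ such that $h$ is almost everywhere a function of the projection onto it. Its orthogonal complement consists of the directions along which $h$ is translation invariant. The *number of sources* is $\dim S(h)$, which equals $m$ for every linear $h\in\mathcal G$. Finally, $\mathcal E_i(h)=|\mathbb E[h(Z)Z_i]|^2$ is the population $R^2$ of the best linear probe for $Z_i$.

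## 4 Source Allocation

### 4.1 Every Optimum Uses at Least $m$ Sources

**Theorem 1 (Structure of optima).** *For every spectrum, a global optimum exists. Every local optimum $h$ has the following properties.*

*(i) The Jacobian of $Th$ has rank $m$ almost everywhere. There is a convex function $\phi$, with conjugate $\phi^*$, such that $Th=\nabla\phi(h)$ and $h=\nabla\phi^*(Th)$ almost everywhere.*

*(ii) After an orthogonal change of coordinates among latent variables with equal rates, $S(h)=\operatorname{span}\{e_1,\dots,e_k\}$ for some $k\ge m$.*

*Proof sketch.* Strict convexity of $C$ makes $h$ the unique optimal transport of $Th$ to the Gaussian. The map $Th$ is analytic. If its rank were below $m$, uniqueness would confine $h$ to a null set. A small rotation toward an unused slower variable then gives (ii). See Appendix B.

For $m\ge2$, the single-source maps of Anonymous (2026, Theorem 2) are therefore not even local optima. This agrees with Table 3 of that work, where $Z_1$ explains about 90% of the variance of a trained representation and $(Z_1,Z_2)$ about 99%.

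Part (i) also identifies the origin of the closure defect at an optimum. The observation predicts the mean of $h(Z')$ no better than $h(Z)$ does. The defect is positive only because the predictor $\nabla\phi$ is nonlinear.

### 4.2 Selection at Moderate Persistence

**Theorem 2 (No spurious local optima).** *For every spectrum, each local optimum satisfies*

$$\sum_{|\alpha|\ge2}\lambda_\alpha|h_\alpha|^2\Big(\sum_i\alpha_i(1-\rho_i)-1\Big)\le0, \tag{1}$$

*where $|\alpha|$ is the total degree. If $\rho_1\le1/2$, every local optimum is linear and global, and $C^*=\sum_{i\le m}\rho_i$. If the cutoff is also strict, the local optima are exactly $QZ_{1:m}$ with $Q\in O(m)$.*

*Proof sketch.* Replace $u=Th$ by $u(\sqrt t\,W+\sqrt{1-t}\,\cdot)$ for a Gaussian $W$ and small $t$, and transport the result back to $\gamma_m$. Lemma A.2 bounds the average loss of correlation. Comparing this with the change in the Hermite coefficients gives (1). See Appendix C.

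Pairs taken $k$ steps apart have rates $\rho_i^k$. Theorem 2 therefore applies to any spectrum once $k\ge\log2/\log(1/\rho_1)$, which is one half-life of the slowest variable. The price is the margin $\rho_m^k-\rho_{m+1}^k$, which may be small. Whitening has no such remedy, since its failure condition $\rho_1^2>\rho_m$ does not depend on the lag.

## 5 Superposition

### 5.1 A Second Selection Boundary

Consider $d=m+n$ latent variables with rates

$$\underbrace{\rho,\dots,\rho}_{n},\quad\underbrace{r,\dots,r}_{m-n},\quad\underbrace{\theta r,\dots,\theta r}_{n},\qquad 0<r<\rho,\quad 0<\theta<1. \tag{2}$$

The cutoff is strict, and the last $n$ variables lie below it.

**Theorem 3 (Superposition).** *Fix $\rho\in(1/2,2/3)$ and $\theta\in(0,1)$ with $\theta\ne\rho$. For every sufficiently small $r>0$ there is an integer $n_0$ such that the following hold for (2) whenever $n\ge n_0$ and $m\ge n_0n$. Implied constants depend only on $\rho$ and $\theta$.*

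*(i) The optimal value is*

$$C^*=mr+n\Big[2\rho^2-r\big(4-\rho^2-\max\{\rho,\theta\}\big)\Big]+O(r^{9/8}n).$$

*(ii) Every $h\in\mathcal G$ with $C(h)\ge C^*-r^{9/8}n$ satisfies*

$$\frac1n\sum_{i\le n}\mathcal E_i(h)=O(r),\qquad \frac1n\sum_{i>m}\mathcal E_i(h)=\mathbf 1\{\theta>\rho\}+O(r^{1/8}).$$

*(iii) If $\theta>\rho$, every global optimum has at least $m+(1-O(r^{1/8}))n$ sources.*

*Proof sketch.* Arrange some fast variables as a symmetric Gaussian matrix. Rotate its eigenvectors so that the top one points along a vector of slow variables. The output is still exactly Gaussian, and the slow vector is stored quadratically without taking any coordinates of its own. The freed coordinates can hold the overwritten column, which has rate $\rho r$, or new variables of rate $\theta r$.

For the upper bound, Lemma A.2 forces the slow part of a near-optimal map to be quadratic with a nearly isometric Jacobian. The fast part must avoid the moving range of this Jacobian, which costs as much as it does in the construction. See Appendix D.

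In this regime the variables below the cutoff enter at

$$\rho_{m+1}=\rho_1\rho_m .$$

Above this boundary they are on average almost perfectly decodable by linear probes, while the slowest variables are almost invisible to them. Taking $m=n_0n$ makes the number of extra sources proportional to $m$. Because (ii) covers near-optima, it persists for the optima of all sufficiently close spectra. The ties in (2) are thus inessential.

### 5.2 The Sharp Threshold

**Theorem 4 (Threshold for selection).** *Fix $\rho_1\in(0,1)$, and consider all $m<d$ and all spectra with this largest rate and a strict cutoff. The following are equivalent.*

*(a) $\rho_1\le1/2$.*

*(b) In every such model, every local optimum is $QZ_{1:m}$ for some $Q\in O(m)$.*

*(c) In every such model, some global optimum has only $m$ sources.*

*Proof sketch.* Theorems 1–3 cover $\rho_1<2/3$. For larger rates, add one slow variable to (2). Its effect on the optimal value is $O(\sqrt m)$, whereas superposition gains order $m$. See Appendix D.4.

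## 6 Conclusion

In the Gaussian model, the representation dimension of LeJEPA is a lower bound on the number of sources of an optimum. It is an upper bound across all dimensions and strict cutoffs exactly when the largest autocorrelation is at most $1/2$. In that range every local optimum recovers the leading subspace linearly.

These results concern the exact constraint and local optima in function space. They do not address finite samples or the parameter space of a network, and the dimensions in Theorem 3 are large and not explicit. Two questions remain open: whether superposition occurs for $m=2$, and whether the number of sources is bounded by any function of $m$.

## References

G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Anonymous. Representation selection in capacity-limited LeJEPA. Under review at ICLR 2027, 2026.

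D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 1996.

R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.

R. Balestriero and Y. LeCun. Proving and improving the Platonic representation hypothesis with JEPAs. arXiv:2610.39302, 2026.

M. Barchiesi, A. Brancolini, and V. Julin. Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality. *Ann. Probab.*, 45, 2017.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 319, 2001.

L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214, 2000.

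N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.

H. Federer. *Geometric Measure Theory*. Springer, 1969.

S. Heilman and A. Tarter. Three candidate plurality is stablest for small correlations. *Forum Math. Sigma*, 9, 2021.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

E. Milman and J. Neeman. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 195, 2022.

L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, and G. Facciolo. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656, 2026.

S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.37.6, 2026.

*Sullivan's multi-bubble isoperimetric conjecture and its spherical analogue.* Preprint, arXiv:2612.10723.

*Synthetic geometry of measure-valued maps.* Preprint, arXiv:2612.50625.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.

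A. Xu. Good views are not enough: Global counterexamples for Gaussian-regularized JEPAs. arXiv:2611.12137, 2026.

## A Mathematical Foundations

In this appendix $m$ and $d$ are arbitrary. For $u\in L^2(\gamma_d;\mathbb R^m)$, define the maximal covariance

$$\mathcal M(u)=\sup\mathbb E[Y\cdot u(Z)],$$

where the supremum runs over couplings of $Y\sim\gamma_m$ and $Z\sim\gamma_d$. It depends only on the law of $u(Z)$, is positively homogeneous, and is $\sqrt m$-Lipschitz in $L^2$. Translations and isometric embeddings of the output leave it unchanged.

### A.1 Concavity in the Covariance

Let $x_0,\dots,x_k$ be the vertices of a nondegenerate simplex in $\mathbb R^k$. Put $\varphi(y)=\max_a y\cdot x_a$ and $F(\Sigma,c)=\mathbb E\varphi(\Sigma^{1/2}Y+c)$, where $Y\sim\gamma_k$. The function $F$ is smooth for $\Sigma\succ0$. Each interior point $p$ of the simplex is the mean of a unique law $\mu_p$ on the vertices. Define

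$$f(\Sigma,p)=\min_c\{F(\Sigma,c)-c\cdot p\}.$$

The minimum exists because $F\ge\varphi(c)$ and $\varphi(c)-c\cdot p$ is coercive. At the minimizer, $\nabla\varphi(\Sigma^{1/2}Y+c)$ has law $\mu_p$. Also $(y+c)\cdot x_a\le\varphi(y+c)$, with equality when $x_a=\nabla\varphi(y+c)$. Hence $f$ is the maximal covariance between $\mathcal N(0,\Sigma)$ and $\mu_p$.

A linear change of the vertices reduces local statements about $f$ to the case $\Sigma=I$. There, let $\mathcal F_{ab}$ be the facet on which the indices $a$ and $b$ both attain $\varphi(y+c)$. It is convex, has positive area, and contains no line. Let $n_{ab}$ be its unit normal, $\nu_{ab}$ the Gaussian conditioned on it, and $w_{ab}>0$ its Gaussian area times $|x_a-x_b|$. For a matrix $A$ and a vector $v$, put $\Phi(t)=\mathbb E\varphi((I+tA)Y+c+tv)$. Mollifying $\varphi$ and passing to the limit gives

$$\Phi''(0)=\sum_{a<b}w_{ab}\int\big(n_{ab}\cdot(Ay+v)\big)^2d\nu_{ab}(y). \tag{3}$$

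In particular, $H:=\nabla_c^2F=\sum_{a<b}w_{ab}n_{ab}n_{ab}^\top\succ0$, so $f$ is smooth. Legendre duality, the heat equation and homogeneity in $\Sigma$ give, at $\Sigma=I$,

$$\nabla_p^2f=-H^{-1},\qquad\nabla_\Sigma f=\tfrac12H,\qquad f=\operatorname{tr}H. \tag{4}$$

**Lemma A.1.** *The function $f(\cdot,p)$ is concave.*

*Proof.* We first show that

$$\operatorname{Var}_{\nu_{ab}}(e\cdot y)<|e|^2\qquad(e\ne0). \tag{5}$$

It suffices to treat unit vectors $e$ parallel to the facet. The density of $e\cdot y$ is proportional to $e^{-s^2/2}\omega(s)$, where $\omega(s)\le1$ is the Gaussian measure of a section. By Prékopa's theorem, $\omega$ is log-concave. This law is therefore an increasing 1-Lipschitz image of $\gamma_1$ (Caffarelli, 2000). Its variance is below one unless it is a translate of $\gamma_1$.

In that case $\omega$ is a bounded exponential, hence constant. All sections would then come within a fixed distance of the line $\mathbb Re$. Both $e$ and $-e$ would be recession directions of the facet, which is impossible. This proves (5).

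Let $\Sigma_t=(I+tA)(I+tA)^\top$ and $B=A+A^\top$. We have $f(\Sigma_t,p)\le\Phi(t)-(c+tv)\cdot p$, with equality at $t=0$. Therefore

$$D_\Sigma^2f[B,B]+\sum_{a<b}w_{ab}|A^\top n_{ab}|^2\le\Phi''(0). \tag{6}$$

Consider the $\binom{k+1}2$ linear functionals $\int n_{ab}\cdot(Ay+v)\,d\nu_{ab}$. Suppose they all vanish and $A$ is antisymmetric. Then (3), (5) and (6) force $A^\top n_{ab}=0$ for all $a<b$. The normals span $\mathbb R^k$, so $A=0$, and then $v=0$.

The pairs $(A,v)$ with $A$ antisymmetric form a space of dimension $\binom{k+1}2$, so the functionals define a bijection on it. For any symmetric $B$ we can thus choose $(A,v)$ with $A+A^\top=B$ and all functionals zero. Equations (3), (5) and (6) then give $D_\Sigma^2f[B,B]\le0$. ∎

### A.2 Localization

**Lemma A.2.** *Let $u\in L^2(\gamma_d;\mathbb R^m)$ and $u_{t,w}(z)=u(\sqrt t\,w+\sqrt{1-t}\,z)$. For $W\sim\gamma_d$ and $0<t<1$,*

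$$\mathbb E\,\mathcal M(u_{t,W})\ge\sqrt{1-t}\;\mathcal M(u). \tag{7}$$

*For every polynomial map $G$ and every coupling of standard Gaussians $Y$ and $Z$,*

$$\mathbb E[Y\cdot G(Z)]\le\mathbb E|DG(Z)|_* . \tag{8}$$

*Proof.* By continuity we may assume that $u$ takes finitely many values, each with positive probability. Perturbing these values in extra output dimensions, we may assume that they are the vertices of a nondegenerate simplex. We identify its affine hull with $\mathbb R^k$.

Let $X\sim\mu_p$ be coupled with $\xi\sim\gamma_d$. Put $M=\mathbb E[X\xi^\top]$ and $s=\operatorname{tr}(M^\top H^{-1}M)$. The Gaussian vector $Y'=H^{-1}M\xi$ has $\mathbb E[Y'\cdot X]=s$, and its covariance $\Sigma'$ has $\operatorname{tr}(H\Sigma')=s$. Lemma A.1, extended to singular covariances by continuity, and (4) give $s\le f(\Sigma',p)\le\frac12f(I,p)+\frac12s$. Thus

$$\operatorname{tr}(M^\top H^{-1}M)\le f(I,p). \tag{9}$$

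Let $B_t$ be Brownian motion in $\mathbb R^d$ and set $p_t=\mathbb E[u(B_1)\mid B_t]$, an interior point for $t<1$. Then $dp_t=M_t\,dB_t/\sqrt{1-t}$, where $M_t=\mathbb E[u(B_1)\xi^\top\mid B_t]$ and $\xi=(B_1-B_t)/\sqrt{1-t}$. By Itô's formula, (4) and (9), the drift of $f(I,p_t)$ is at least $-f(I,p_t)/(2(1-t))$.

Hence $f(I,p_t)/\sqrt{1-t}$ is a local submartingale. It is bounded on compact subintervals of $[0,1)$, so it is a submartingale. Since $f(I,p_t)=\mathcal M(u_{t,B_t/\sqrt t})$, this proves (7).

As $t\to1$, the map $(G_{t,W}-G(\sqrt t\,W))/\sqrt{1-t}$ converges in $L^2$ to $z\mapsto DG(W)z$. The maximal covariance of this linear map is at most $|DG(W)|_*$, because $\mathbb E[ZY^\top]$ is a contraction. Thus (7) gives (8). ∎

## B Structure of Optima

### B.1 Relaxation

Let $\mathcal K\supset\mathcal G$ be the set of functions $\mathbb E[Y\mid Z]$, over all couplings with $Y\sim\gamma_m$. It is convex, and it is weakly compact by tightness of couplings. Its elements are centered and have norm at most $\sqrt m$. Moreover, $\mathcal M(u)=\max_{k\in\mathcal K}\langle u,k\rangle$.

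Every $k=\mathbb E[Y\mid Z]$ is a weak limit of maps $h_j\in\mathcal G$. Indeed, on each dyadic cube of side $2^{-j}$, map the conditional law of $Z$ to the conditional law of $Y$. Then $h_j$ and $k$ have the same averages on these cubes.

Since $T$ is compact, $C(h_j)\to C(k)$, and $C$ attains its maximum $C^*$ on $\mathcal K$. For $h\in\mathcal G$ we also have

$$\|h_j-h\|^2\to2\langle h-k,h\rangle\le2\sqrt m\,\|h-k\|.$$

A local optimum in $\mathcal G$ is therefore a local maximizer on $\mathcal K$. For existence and Theorem 1(i), it suffices to show that every local maximizer on $\mathcal K$ lies in $\mathcal G$ and satisfies (i).

### B.2 Proof of Theorem 1

Let $k=\mathbb E[Y\mid Z]$ be a local maximizer on $\mathcal K$, and put $u=Tk$. For $k'\in\mathcal K\setminus\{k\}$,

$$C(k+t(k'-k))=C(k)+2t\langle u,k'-k\rangle+t^2C(k'-k),\qquad C(k'-k)>0 .$$

It follows that

$$k\text{ is the unique maximizer of }\langle u,\cdot\rangle\text{ on }\mathcal K. \tag{10}$$

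In particular, $(Y,u(Z))$ is an optimal quadratic coupling. By Brenier's theorem (1991), $u(Z)=\nabla\phi(Y)$ for a convex function $\phi$, finite on $\mathbb R^m$.

**Rank.** The Gaussian kernel of $T$ makes $u$ real analytic. The rank of $Du$ thus equals its maximum value $j$ off a null set. Suppose that $j<m$. Near a point of rank $j$, the constant rank theorem gives $u=\sigma\circ\pi$. Here $\pi$ is a submersion from an open set $U$ onto $V\subset\mathbb R^j$, and $\sigma$ is a smooth embedding.

Countably many such charts cover almost all of $\mathbb R^d$. Since $j<d$, the conditional laws of $Z$ given $u(Z)$ have no atoms. There is therefore a map $h'\in\mathcal G$ such that $(u(Z),h'(Z))$ has the law of $(u(Z),Y)$. Both $h'$ and $\mathbb E[h'\mid u]$ lie in $\mathcal K$ and maximize $\langle u,\cdot\rangle$. By (10) they coincide, so $h'$ is a function of $u$. This is already impossible if $j=0$.

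Otherwise write $h'=\chi\circ\pi$ on $U$, with $\chi$ Borel. For $L>0$ the function

$$\psi(s)=\max_{|y|\le L}\{y\cdot\sigma(s)-\phi(y)\}$$

is locally semiconvex. Since $\sigma=\nabla\phi(\chi)$ almost everywhere, the maximum is attained at $\chi(s)$ for almost every $s$ with $|\chi(s)|\le L$. For almost all such $s$, we get $D\sigma(s)^\top\chi(s)=\nabla\psi(s)$.

Shrink $V$ so that $\sigma$ has a smooth normal frame $N(s)$. For these $s$ we then have $\chi(s)=\Lambda(s,t(s))$, where $t(s)\in\mathbb R^{m-j}$ is Borel and

$$\Lambda(s,t)=D\sigma(D\sigma^\top D\sigma)^{-1}\nabla\psi(s)+N(s)t .$$

By Alexandrov's theorem, $\nabla\psi$ is differentiable almost everywhere. It is hence Lipschitz on each of countably many sets covering almost all of $V$ (Federer, 1969, 3.1.8). The graph of $t$ is null in $\mathbb R^j\times\mathbb R^{m-j}$, and $\Lambda$ maps its part over each of these sets to a null set of $\mathbb R^m$.

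Both $\pi(Z)$, restricted to $Z\in U$, and $h'(Z)$ have densities. Hence $\mathbb P(Z\in U,\,|h'(Z)|\le L)=0$ for every $L$, a contradiction.

Thus $j=m$, and $u(Z)$ has a density. The conjugate $\phi^*$ is almost surely differentiable at $u(Z)$, so $Y=\nabla\phi^*(u(Z))$. This shows that $k\in\mathcal G$ and proves (i).

**Sources.** Let $h$ be a local optimum and let $a\in S(h)^\perp$. Then $Th$ is invariant along $R^{-1}a$, and by (i) so is $h$. Hence $S(h)^\perp$ and $S(h)$ are $R$-invariant. Since $Th=\nabla\phi(h)$ has rank $m$, we have $\dim S(h)\ge m$.

Choose an orthonormal eigenbasis of $R$ adapted to $S(h)\oplus S(h)^\perp$. Suppose that $e_a\perp S(h)$, $e_b\in S(h)$ and $\rho_a>\rho_b$. Substitute $z_b\cos t+z_a\sin t$ for $z_b$ in $h$. This gives an $L^2$-continuous path in $\mathcal G$. Along it, $\rho_b$ is replaced by $\rho_b\cos^2t+\rho_a\sin^2t$ in the sum $C(h)=\sum\lambda_\alpha|h_\alpha|^2$. The value strictly increases because $h$ depends on $z_b$. This contradiction proves (ii). ∎

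## C Selection at Moderate Persistence

We prove Theorem 2. Let $h$ be a local optimum and put $u=Th$, so that $\mathcal M(u)=C(h)>0$ by (10). Define $\mathcal H(v)=\sum_{\alpha\ne0}|v_\alpha|^2/\lambda_\alpha$.

Let $k_v$ maximize $\langle v,\cdot\rangle$ on $\mathcal K$. As $v\to u$ in $L^2$, weak compactness and (10) give $k_v\rightharpoonup h$. The convergence is strong because $\|k_v\|\le\|h\|$. For $v$ near $u$, we therefore have $C(k_v)\le C(h)$, and Cauchy–Schwarz yields

$$\mathcal M(v)=\langle v,k_v\rangle\le\sqrt{\mathcal H(v)\,C(h)}. \tag{11}$$

The map $u$ is continuous, and it lies in $L^p$ for some $p>2$ by hypercontractivity. For small $t$ and $|w|\le t^{-1/4}$, the densities of $\mathcal N(\sqrt t\,w,(1-t)I)$ relative to $\gamma_d$ are bounded in every $L^q$ with $q<\infty$. By uniform integrability, $u_{t,w}\to u$ in $L^2$ as $t\to0$, uniformly over these $w$.

The remaining values of $W$ contribute $o(t)$ to (7), by Cauchy–Schwarz and the bound $\mathbb E\mathcal M(u_{t,W})^2\le m\|u\|^2$. Combining (7) and (11) gives

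$$\mathbb E\,\mathcal H(u_{t,W})\ge(1-t)\,C(h)-o(t). \tag{12}$$

The Hermite addition formula reads

$$\psi_\alpha(\sqrt t\,w+\sqrt{1-t}\,z)=\sum_{\beta\le\alpha}\Big[\tbinom\alpha\beta t^{|\alpha-\beta|}(1-t)^{|\beta|}\Big]^{1/2}\psi_{\alpha-\beta}(w)\,\psi_\beta(z).$$

With $u_\alpha=\lambda_\alpha h_\alpha$, it gives

$$\mathbb E\,\mathcal H(u_{t,W})=\sum_{\alpha\neq0}\lambda_\alpha|h_\alpha|^2\,b_\alpha(t),\qquad b_\alpha(t)=\prod_i\big(1-t(1-\rho_i)\big)^{\alpha_i}-\lambda_\alpha t^{|\alpha|}.$$

For $|\alpha|=1$ we have $b_\alpha(t)=1-t$. For $|\alpha|\ge2$, the quotient $(1-t-b_\alpha(t))/t$ is at least $-1$ and tends to $\sum_i\alpha_i(1-\rho_i)-1$. Fatou's lemma applied to (12) proves (1).

If $\rho_1\le1/2$, each bracket in (1) is at least $|\alpha|/2-1$. Hence $h$ is a polynomial of degree at most two. A coordinate with a nonzero quadratic part would have an infinite exponential moment and could not be Gaussian. So $h$ is linear and has exactly $m$ sources.

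Theorem 1(ii) now identifies $S(h)$ as a leading subspace, and $C(h)=\sum_{i\le m}\rho_i$. The same conclusion applies to a global optimum, so this value is $C^*$. ∎

## D Superposition

For the spectrum (2), write $Z=(x,y,v)$ for the three blocks. Put

$$\Delta_0=\big(2-\rho^2-\max\{\rho,\theta\}\big)n,\qquad C_0=mr+2(\rho^2-r)n-r\Delta_0 .$$

Theorem 3(i) states that $C^*=C_0+O(r^{9/8}n)$.

### D.1 An Eigenvector Encoder

**Lemma D.1.** *For each $r\in(0,\rho)$ there is $n_0$ such that $C^*\ge C_0-r^{9/8}n$ whenever $n\ge n_0$ and $m\ge n_0n$.*

*Proof.* We first build one block. Take $b$ variables $x$ of rate $\rho$, $N=b(b+1)/2$ variables $y$ of rate $r$, and $b$ variables $v$ of rate $\theta r$. View $y$ as a standard Gaussian in the space of symmetric $b\times b$ matrices with the Frobenius norm. Let $\kappa_1\ge\dots\ge\kappa_b$ be its eigenvalues.

Put $\hat x=x/|x|$ and $P=I-\hat x\hat x^\top$. The restriction of $PyP$ to $\hat x^\perp$ almost surely has distinct eigenvalues $\mu_2>\dots>\mu_b$, with unit eigenvectors $e_2,\dots,e_b$. Define

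$$M(x,y)=\kappa_1\hat x\hat x^\top+\sum_{j\ge2}\kappa_je_je_j^\top .$$

For orthogonal $Q$ we have $M(Qx,QyQ^\top)=QM(x,y)Q^\top$. The law of $M$ is therefore invariant under conjugation. Since $M$ has the same spectrum as $y$, it is exactly standard Gaussian.

By interlacing, $\kappa_{j-1}\ge\mu_j\ge\kappa_j$, so

$$|M-\kappa_1\hat x\hat x^\top-PyP|^2\le(\kappa_1-\kappa_b)\max_j(\kappa_{j-1}-\kappa_j).$$

We use three standard facts as $b\to\infty$ (Anderson et al., 2010). The spectral distribution of $y/\sqrt b$ converges in probability to the semicircle law on $[-\sqrt2,\sqrt2]$. Its extreme eigenvalues converge in probability to $\pm\sqrt2$. Its operator norm is bounded in $L^4$. The first two facts make the largest gap $o(\sqrt b)$ in probability, and the third gives uniform integrability. With errors measured in $L^2$,

$$M=\sqrt{2b}\,\hat x\hat x^\top+PyP+o(\sqrt b). \tag{13}$$

Let $K=xx^\top-I$. Expand $PyP$ and use $\||x|^2/b-1\|=O(b^{-1/2})$ to obtain

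$$M-y=\sqrt{2/b}\;K-\frac{Ky+yK}{b}+o(\sqrt b).$$

The two displayed terms are orthogonal eigenfunctions of $T$, with eigenvalues $\rho^2$ and $\rho^2r$. We have $\|K\|^2=b^2+b$ and $\|Ky+yK\|^2=(b+2)(b^2+b)+2b$. The terms thus have squared norms $2b+O(1)$ and $b+O(1)$. Since $Ty=ry$ and $\|M\|^2=N$,

$$C(M)-Nr=\langle M-y,(T-r)(M-y)\rangle=b\big[2(\rho^2-r)-r(1-\rho^2)\big]+o(b). \tag{14}$$

If $\theta>\rho$, the block outputs $(M,v)$. Its last $b$ coordinates contribute $\theta rb$.

If $\theta<\rho$, let $\xi=\sqrt2Py\hat x+(\hat x^\top y\hat x)\hat x$. Given $x$, the map $y\mapsto(PyP,\xi)$ is a linear isometry onto the direct sum of the symmetric matrices on $\hat x^\perp$ and $\mathbb R^b$. Let $\tilde y$ be the preimage of $(PyP,v)$. Then $(x,\tilde y,\xi)$ is standard Gaussian, and so is the output $(M(x,\tilde y),\xi)$. Its first component still satisfies (13), and hence (14). Also $\xi=\sqrt{2/b}\,yx+O(1)$, which contributes $\rho rb+o(b)$.

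In both cases the block has $N+b$ outputs and value $(N+b)r+b(C_0-mr)/n+o(b)$. Fix $b$ so that the error is at most $r^{9/8}b/2$. Use $\lfloor n/b\rfloor$ disjoint blocks, which is possible when $m\ge(b+3)n/2$, and output the unused variables among $Z_{1:m}$ unchanged. This gives $m$ independent standard Gaussian outputs. The leftover slow variables lose at most $b$ in total, which is at most $r^{9/8}n/2$ for large $n$. ∎

### D.2 Nearly Isometric Quadratic Maps

The next lemma says that the tangent space of a nearly isometric quadratic map has little overlap with any fixed subspace of dimension $O(n)$.

**Lemma D.2.** *Let $\tau(x)$ be the $m\times n$ matrix with rows $(G^ax)^\top$, where the matrices $G^a$ are symmetric and $x\sim\gamma_n$. Suppose that $\Omega=\mathbb E[\tau\tau^\top]\preceq I$. Suppose also that $\|\tau-J\|^2\le\varepsilon n$, where $\varepsilon\le1$ and $J(x)^\top J(x)=I_n$. Then every matrix $0\preceq B\preceq I$ with $\operatorname{tr}B\le14n$ satisfies $\operatorname{tr}(B\Omega)=O(\varepsilon^{1/4}n)$, with an absolute constant.*

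*Proof.* Let $\Gamma=\mathbb E[\tau^\top\tau]=\sum_a(G^a)^2$. A unit eigenvector $e$ with eigenvalue $s>4$ satisfies $s/4\le(\sqrt s-1)^2\le\|(\tau-J)e\|^2$. These eigenvalues therefore sum to at most $4\varepsilon n$.

Let $P$ project onto the other eigenvectors. Define $\tilde\tau,\tilde\Gamma,\tilde\Omega$ from the matrices $\tilde G^a=PG^aP$. Then

$$\|\tau-\tilde\tau\|^2\le8\varepsilon n,\qquad\tilde\Gamma\preceq4I,\qquad\tilde\Omega\preceq I,\qquad\operatorname{tr}\tilde\Omega\le4n.$$

A centered symmetric Gaussian matrix $X$ satisfies $\mathbb E\operatorname{tr}X^6\le15\operatorname{tr}(\mathbb EX^2)^3$ (Buchholz, 2001). Apply this to the symmetric dilation of $\tilde\tau$. The singular values $s_1,\dots,s_n$ of $\tilde\tau$ then satisfy $\mathbb E\sum s_i^6=O(n)$. They also satisfy $\mathbb E\sum(s_i-1)^2\le\|\tilde\tau-J\|^2=O(\varepsilon n)$. By Cauchy–Schwarz,

$$\|\tilde\tau^\top\tilde\tau-I\|^2=\mathbb E\sum_i(s_i^2-1)^2=O(\varepsilon^{1/2}n). \tag{15}$$

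Put $\mathcal R_{ip,jq}=\sum_a\tilde G^a_{ip}\tilde G^a_{jq}$, so that $|\mathcal R|^2=\operatorname{tr}\tilde\Omega^2$. The total variance of the entries of $\tilde\tau^\top\tilde\tau$ is

$$V=\tfrac12\sum_{i,j,p,q}(\mathcal R_{ip,jq}+\mathcal R_{iq,jp})^2 .$$

For fixed indices, let $t_1,t_2,t_3$ be the values of $\mathcal R$ on the three pairings of $i,j,p,q$. We have $\sum_{k<l}(t_k+t_l)^2\ge\sum_kt_k^2$. Summing over the indices gives $6V\ge3|\mathcal R|^2$. By (15), $\operatorname{tr}\tilde\Omega^2\le2V=O(\varepsilon^{1/2}n)$. Finally,

$$\operatorname{tr}(B\Omega)\le2\operatorname{tr}(B\tilde\Omega)+16\varepsilon n\le2\big(\operatorname{tr}B\cdot\operatorname{tr}\tilde\Omega^2\big)^{1/2}+16\varepsilon n .\qquad∎$$

### D.3 Proof of Theorem 3

Let $h\in\mathcal G$ satisfy $C(h)\ge C^*-r^{9/8}n$. By Lemma D.1,

$$C(h)\ge C_0-2r^{9/8}n. \tag{16}$$

Write $w=(y,v)$ for the fast variables. Let $g_j$ be the Hermite component of degree $j$ of $\mathbb E[h\mid x]$. Split the matrix $F(x)=\mathbb E[hw^\top\mid x]$ by Hermite degree in $x$:

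$$F=A+F_1+F_{\ge2},\qquad A=[A_y,A_v]=\mathbb E[hw^\top].$$

The matrix $A$ is a contraction. Set

$$a=\tfrac12\|g_2\|^2,\qquad\delta=n-a,\qquad\ell=|A_v|^2=\sum_{i>m}\mathcal E_i(h),\qquad q=\|h-g_2-Aw\|^2 .$$

**Step 1: the slow part is quadratic.** Apply (8) to $Y=h(Z)$ and $G(x)=\sum_{j\le k}g_j/j$. Both $\mathbb E[h\cdot G]$ and $\|DG\|^2$ equal $\sum_{j\le k}\|g_j\|^2/j$, and $|DG|_*\le\sqrt n\,|DG|$. This sum is therefore at most $n$. Letting $k\to\infty$ gives

$$\sum_{j\ne2}\|g_j\|^2/j\le\delta . \tag{17}$$

Since $1/2<\rho<2/3$, we have $\kappa:=\max_{j\ne2}j\rho^j<2\rho^2$, and (17) gives $\sum_{j\ne2}\rho^j\|g_j\|^2\le\kappa\delta$. A nonlinear mode involving $w$ has eigenvalue at most $\rho r$. The modes of $F_{\ge2}w$ have eigenvalue at most $\rho^2r$. From $C(h)-mr=\sum_\alpha(\lambda_\alpha-r)|h_\alpha|^2$ we obtain

$$C(h)\le mr+2(\rho^2-r)n-(2\rho^2-\kappa-2r)\delta-r\Delta, \tag{18}$$

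$$\Delta:=(1-\theta)\ell+(1-\rho)q+\rho(1-\rho)\|F_{\ge2}\|^2 .$$

For small $r$, comparison with (16) yields

$$\delta=O(rn),\qquad\Delta\le\Delta_0+2r^{1/8}n,\qquad q\le12n. \tag{19}$$

In particular, $\sum_{i\le n}\mathcal E_i(h)=\|g_1\|^2\le\delta=O(rn)$. This is the first estimate in (ii).

**Step 2: its Jacobian is nearly isometric.** Now let $G=g_2/2$ and $\tau=DG$. Then $\|\tau\|^2=a$, and $\Omega=\mathbb E[\tau\tau^\top]$ satisfies $2\Omega=\operatorname{Cov}(g_2)\preceq I$. By (8),

$$a=\mathbb E[h\cdot G]\le\mathbb E|\tau|_*\le\sqrt{na}. \tag{20}$$

Let $J(x)$ be a measurable polar factor of $\tau(x)$ with $J^\top J=I_n$. Then $\|\tau-J\|^2=a+n-2\mathbb E|\tau|_*\le\delta$.

Since $A_y$ has $m-n$ columns, there is an orthogonal projection $\Pi$ of rank $n$ with $\Pi A_y=0$. Put $B=I-AA^\top$, so that $\operatorname{tr}B=2a+q\le14n$. Lemma D.2 gives

$$\operatorname{tr}(\Pi\Omega)+\operatorname{tr}(B\Omega)=O(r^{1/4}n). \tag{21}$$

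**Step 3: the fast part avoids the tangent space.** Put $\Theta=\tau J^\top=(\tau\tau^\top)^{1/2}$, and let $U=A^\top J$, a contraction. With an independent $\zeta\sim\gamma_n$, define

$$\xi=U^\top w+(I-U^\top U)^{1/2}\zeta .$$

Given $x$, this vector is standard Gaussian. Hence $cx+s\xi\sim\gamma_n$ whenever $c^2+s^2=1$. Since $G$ is a centered quadratic form,

$$G(cx+s\xi)=c^2G(x)+cs\,\tau(x)\xi+s^2G(\xi).$$

By (8), applied to $\pm G$, and (20), the quadratic form $(c,s)\mapsto\mathbb E[h\cdot G(cx+s\xi)]$ has operator norm at most $\sqrt{na}$. The first column of its matrix is $(a,\beta/2)$, where $\beta=\mathbb E[h\cdot\tau\xi]=\langle F,\Theta A\rangle$. Thus $a^2+\beta^2/4\le na$, that is,

$$|\langle F,\Theta A\rangle|\le2\sqrt{a\delta}=O(r^{1/2}n). \tag{22}$$

**Step 4: the cost of avoiding it.** By (20) and (21),

$$\langle A,\Theta A\rangle=\mathbb E|\tau|_*-\mathbb E\operatorname{tr}(B\tau J^\top)\ge a-\sqrt{n\operatorname{tr}(B\Omega)}\ge n-O(r^{1/8}n).$$

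The matrix $\Theta$ is even in $x$, so $\langle F_1,\Theta A\rangle=0$. Using $\|\Pi F_{\ge2}\|\le\|\Pi h\|=\sqrt n$, we also have

$$|\langle\Pi F_{\ge2},\Theta A\rangle|\le\sqrt{n\operatorname{tr}(\Pi\Omega)}=O(r^{1/8}n).$$

Together with (22), these bounds give $-\langle(I-\Pi)F_{\ge2},\Theta A\rangle\ge n-O(r^{1/8}n)$. Since $\|\Theta A\|^2\le n$,

$$q\ge\|F_{\ge2}\|^2\ge\|(I-\Pi)F_{\ge2}\|^2\ge n-O(r^{1/8}n). \tag{23}$$

On the range of $\Pi$, orthogonality of the Hermite modes gives

$$\|\Pi(h-g_2-Aw)\|^2=n-2\operatorname{tr}(\Pi\Omega)-|\Pi A_v|^2 .$$

Adding the contribution (23) from the complementary range yields

$$q+\ell\ge2n-O(r^{1/8}n). \tag{24}$$

**Step 5: conclusion.** Direct expansion shows that

$$\Delta-\Delta_0=\rho(1-\rho)\big(\|F_{\ge2}\|^2-n\big)+\begin{cases}(1-\theta)(q+\ell-2n)+(\theta-\rho)(q-n),&\theta>\rho,\\[2pt](1-\rho)(q+\ell-2n)+(\rho-\theta)\,\ell,&\theta<\rho.\end{cases}$$

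By (23) and (24), each of the three terms is at least $-O(r^{1/8}n)$. Applying this and (18) to a global optimum gives $C^*\le C_0+O(r^{9/8}n)$. With Lemma D.1, this proves (i).

By (19), the three terms sum to at most $2r^{1/8}n$, so each is $O(r^{1/8}n)$ in absolute value. Hence $\ell=n\,\mathbf 1\{\theta>\rho\}+O(r^{1/8}n)$, which completes (ii).

Finally, let $h$ be a global optimum and let $\theta>\rho$. The space $S(h)$ contains the rows of $\mathbb E[hZ^\top]$ and is $R$-invariant. Its intersection with the last block therefore has dimension at least $\operatorname{rank}A_v\ge\ell>0$. By Theorem 1(ii), $S(h)$ also contains the first $m$ directions. Thus $\dim S(h)\ge m+\ell$, proving (iii). ∎

### D.4 Proof of Theorem 4

Theorem 2 shows that (a) implies (b), and existence of an optimum shows that (b) implies (c). Theorem 3(iii) refutes (c) for $1/2<\rho_1<2/3$.

Let $\rho_1\ge2/3$. Take (2) with $\rho=0.6$. Let $C_+$ and $C_-$ be its optimal values for $\theta=0.8$ and $\theta=0.4$. By Theorem 3(i), we can fix $r$ and $n_0$ so that $C_+-C_-\ge rn/10$ for all $n\ge n_0$, with $m=n_0n$.

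Add a latent variable $Z_0$ of rate $\rho_1$ to the model with $\theta=0.8$, and use $m+1$ outputs. The cutoff is strict, and the optimal value is at least $C_+$. Suppose that some global optimum has only $m+1$ sources. By Theorem 1(ii), it is a function of $(Z_0,x,y)$. Dropping one output gives a map $h$ with law $\gamma_m$ and $C(h)\ge C_+-1$.

Write $Z_0=\sqrt{\rho_1}\,W+\sqrt{1-\rho_1}\,\zeta$ with $W,\zeta$ independent standard Gaussians, and likewise for $Z_0'$ with the same $W$. Then $C(h)=\mathbb E\,C(h_W)$, where $h_W(x,y)=\mathbb E[h\mid W,x,y]$.

Let $\nu_W$ be the conditional law of $h$ given $W$. Couple it optimally to $\gamma_m$ and take the conditional mean of the Gaussian given $(x,y)$. This produces an element of $\mathcal K$ for the model with $\theta=0.4$, within $L^2$ distance $W_2(\nu_W,\gamma_m)$ of $h_W$. Since $\sqrt C$ is a norm dominated by the $L^2$ norm,

$$\sqrt{C(h_W)}\le\sqrt{C_-}+W_2(\nu_W,\gamma_m).$$

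Talagrand's inequality (1996) states that $W_2(\nu,\gamma_m)^2\le2\operatorname{KL}(\nu\,\|\,\gamma_m)$. With data processing, it gives

$$\mathbb E\,W_2(\nu_W,\gamma_m)^2\le2I(W;Z_0)=-\log(1-\rho_1)=:c.$$

Hence $C_+-1\le(\sqrt{C_-}+\sqrt c)^2$. Since $C_-\le m=n_0n$, this implies

$$rn/10\le1+c+2\sqrt{cn_0n},$$

which fails for large $n$. So (c) fails for every $\rho_1>1/2$. ∎
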